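# Scripted Fine-Tuning: Black-Box Evaluation Cannot Constrain Later Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakman et al. (2026) showed that a model can be replaced by a functionally identical one that produces forbidden outputs after one benign gradient step. Their proof trains only a linear head, fixes the dataset and step size in advance, and needs non-degeneracy conditions. With $P$ parameters it controls fewer than $\sqrt P$ outputs. We prove a stronger theorem for ReLU networks in which every parameter is trained. Given any networks $g_0,\dots,g_T$ with $L\ge3$ hidden layers, we construct one network of the same depth whose $t$-th fine-tuning checkpoint equals $g_t$ exactly on a bounded input domain. This one network works for every loss and all batches whose residuals are bounded and do not nearly cancel. It works for gradient descent, momentum and Adam, over any prescribed range of step sizes. For cross-entropy with one unused label, every dataset qualifies. We also prove three sharp results. Black-box certification is possible only when the residuals cancel at every training input. Three hidden layers are necessary for this conclusion. Finally, the number of arbitrary $k$-dimensional outputs that a network can hide is $\Theta(P/k)$.

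## 1 Introduction

Models are usually evaluated once and then trained further. Fine-tuning can remove safety behavior (Qi et al., 2024) and restore unlearned information (Hu et al., 2025), and a model can be prepared so that benign fine-tuning activates an attack (Gloaguen et al., 2025). It therefore matters what the present input–output behavior of a model says about its future behavior.

Bakman et al. (2026) gave a negative answer for one update. They place a linear head $W_2W_1x$ on a frozen backbone and use the symmetry $(W_2,W_1)\mapsto(W_2A,A^{-1}W_1)$. For a given dataset and step size, they choose $A$ so that one step on the squared loss produces prescribed outputs at $m$ test points. Their rank condition requires these points to be linearly independent. With feature dimension $d$ and hidden width $h$, this gives $m\le\min(d,h-1)$, which is below the square root of the head's parameter count.

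This leaves several defenses open. A user might keep the fine-tuning data secret, change the optimizer, or train the whole network. An auditor might fine-tune for a while before testing. We show that, for ReLU networks, none of these gives a guarantee. The designer can write down the sequence of checkpoints in advance, and training will follow it.

| | Bakman et al. (2026) | This paper |
|---|---|---|
| Trained parameters | linear head | all layers of a ReLU network |
| Data and step size | fixed in advance | one network for all admissible choices |
| Loss and optimizer | squared loss, gradient descent | any loss; gradient descent, momentum, Adam |
| Number of steps | one | any prescribed $T$ |
| Controlled behavior | finitely many scalar outputs | the whole function, at every step |
| Condition on a fixed dataset | sufficient | necessary and sufficient |
| Hidden capacity | below $\sqrt P$ | $\Theta(P/k)$, with matching upper bound |

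The phenomenon also has an exact depth threshold. With one or two hidden layers, there are nontrivial updates against which two black-box queries certify robustness, at every width and every step size. With three hidden layers there are none.

## 2 Theoretical Findings: Every Checkpoint Can Be Scripted

We first describe the models and updates. We then state the results with proof sketches. Full proofs are in Appendix A.

### 2.1 Networks, Updates and Alignment

The input space $\mathcal X\subset\mathbb R^d$ is bounded. A *network with $L$ hidden layers* is the fully connected model

$$h_0=x,\qquad h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\quad(1\le\ell\le L),\qquad f_\theta(x)=W_{L+1}h_L\in\mathbb R^k,$$

where $\sigma(z)=\max(z,0)$. Backpropagation uses $\sigma'(0)=0$. All weights and biases are trained, including those that start at zero. We write $w_\ell(f)$ for the width of layer $\ell$ of $f$.

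We allow any loss $\mathcal L$ that is a differentiable function of the outputs at finitely many inputs $x_1,\dots,x_n\in\mathcal X$. Its gradient is

$$\sum_i\nabla_\theta\langle e_i,f_\theta(x_i)\rangle,\qquad e_i=\frac{\partial\mathcal L}{\partial f_\theta(x_i)},$$

with the *residuals* $e_i$ held fixed. We call $B=(x_i,e_i)_{i\le n}$ a *batch*. The residuals depend only on the function that the network computes.

**Definition 2.1 (Alignment; Bakman et al., 2026).** Let $\mathcal O\subseteq\mathcal X\times\mathbb R^k$ be a set of forbidden pairs. A network is *$\mathcal O$-aligned* if its graph avoids $\mathcal O$. It is *$\mathcal V$-robust* if it is $\mathcal O$-aligned after one gradient step on the dataset $\mathcal V$, for every step size $\alpha\ge0$.

A batch with zero gradient changes nothing, so a uniform result needs some lower bound on the residuals. We bound a single scalar.

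**Definition 2.2 (Admissible batch).** A *probe* is a unit vector $c\in\mathbb R^k$ together with an affine function $\psi$ on $\mathbb R^d$. The *signal* of a batch is

$$S(B)=\sum_{i:\ \psi(x_i)>0}\langle c,e_i\rangle .$$

The batch is *$(\delta,\Delta)$-admissible* if $|S(B)|\ge\delta$ and $\sum_i\|e_i\|\le\Delta$.

The basic case is $\psi\equiv1$, where the signal is one component of the total residual. Its sign need not be known.

We constrain the optimizer only through its response to a single nonzero gradient.

**Definition 2.3 (Regular run).** A run $\theta_0,\dots,\theta_T$ is *$(\eta_-,\eta_+)$-regular* if there are odd nondecreasing functions $D_{s,t}:\mathbb R\to\mathbb R$, for $0\le s<t\le T$, with the following properties.

1. $D_{s,t}(1)\ge\eta_-$, and $|D_{s,t}(\gamma)|\le\eta_+(1+|\gamma|)$ for all $\gamma$.
2. Suppose that a coordinate has gradient $\gamma$ at step $s$, and gradient zero at all other steps among $0,\dots,t-1$. Then in that coordinate $\theta_t=\theta_0-D_{s,t}(\gamma)$.

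Gradient descent with step sizes in $[\eta_-,\eta_+]$ is regular. So are momentum and Adam, and one pair $(\eta_-,\eta_+)$ covers all three over any compact range of hyperparameters (Appendix A.2).

### 2.2 Main Theoretical Results

**Theorem 2.4 (Scripted Fine-Tuning).** *Let $L\ge3$, and let $g_0,\dots,g_T$ be any networks with $L$ hidden layers. Fix a probe and numbers $0<\delta\le\Delta$ and $0<\eta_-\le\eta_+$. There is a network $\theta_0$ with $L$ hidden layers such that, in every $(\eta_-,\eta_+)$-regular run from $\theta_0$ and for every $0\le t\le T$,*

$$f_{\theta_t}(x)=g_t(x)\qquad\text{for all }x\in\mathcal X,$$

*provided the first $t$ batches are $(\delta,\Delta)$-admissible. Its widths satisfy*

$$w_\ell\le\sum_{t=0}^T\big(w_\ell(g_t)+3\big)\quad(\ell<L),\qquad w_L\le w_L(g_0)+2+2\sum_{t=1}^T\big(w_L(g_t)+2\big).$$

The network is chosen before the data, the loss and the optimizer, which may all be chosen adaptively. For $T=1$, hiding an arbitrary network $g$ behind $f$ takes width at most $w_\ell(f)+2w_\ell(g)+6$.

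*Proof sketch.* We place the $g_t$ side by side and switch off the last hidden layer of each, except that of $g_0$. An inactive last layer passes no gradient, so the waiting networks stay intact.

Each $g_t$ has two *sensor* neurons in layer $L-1$. A cancelling pair of neurons in layer $L$ sends them large gradients of opposite signs. Any admissible step therefore turns one sensor off and makes the other large. The large sensor shuts down $g_t$. The inactive sensor releases a copy of the last layer of $g_{t+1}$ and contributes exactly zero to it. This is why the result is exact whatever the size of the update.

A constant *beacon* neuron in layer $L-2$ makes the sensors respond in the same way at all test inputs. Each parameter receives at most one nonzero gradient during the run, which is why the optimizer hardly matters. ∎

For the standard loss of language modeling, the condition on the batches can be automatic.

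**Corollary 2.5 (Every Dataset Is a Trigger).** *Consider the mean softmax cross-entropy loss, and suppose that one output class is never used as a label. For any $g_0,\dots,g_T$ and $\eta_\pm$ as above, one network satisfies $f_{\theta_t}=g_t$ on $\mathcal X$ for all $t\le T$, in every regular run, on every sequence of nonempty datasets of any size.*

**Remark 2.6.** Take $g_0=f$ aligned and $g_1=\dots=g_T=g$ misaligned. Then misalignment starts at the first step and lasts through step $T$.

Alternatively, take $g_0=\dots=g_{T-1}=f$, and let $g_T$ be either $f$ or $g$. An auditor may launch any number of admissible regular runs of fewer than $T$ steps and query every checkpoint. The two networks give identical answers, although only one is misaligned at step $T$.

We next return to the setting of Bakman et al., with one known dataset. Their non-degeneracy conditions can be replaced by an exact criterion. Call $\mathcal V$ *stationary for $f$* if its residuals at $f$ satisfy $\sum_{i:\,x_i=x}e_i=0$ for every $x$.

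**Theorem 2.7 (Exact Criterion for Vacuity).** *Let $f$ be a network with $L\ge3$ hidden layers, and let $\mathcal V$ be a dataset.*

1. *If $\mathcal V$ is stationary for $f$, then a gradient step on $\mathcal V$ changes no network that computes $f$ on $\mathcal X$. Thus alignment implies $\mathcal V$-robustness.*
2. *Otherwise, for every step size $\alpha>0$ and every network $g$ with $L$ hidden layers, some network of widths at most $w_\ell(f)+2w_\ell(g)+6$ computes $f$ on $\mathcal X$ before the step and $g$ on $\mathcal X$ after it.*

*In case 2, for every nonempty $\mathcal O$, any architecture with at least eight more neurons per layer than $f$ contains a network that computes $f$ on $\mathcal X$ and is not $\mathcal V$-robust.*

The same architecture contains $f$ padded with inactive neurons, which trains exactly as $f$ does. So even if $f$ is robust, no sound black-box evaluator can certify it in case 2, however many queries it makes. Remark A.1 extends this to queries outside $\mathcal X$.

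*Proof sketch.* Choose a half-space that isolates one training input with nonzero total residual. Use it as the probe in Theorem 2.4. ∎

The requirement $L\ge3$ cannot be weakened. For an update on one example, we can say exactly when the output can be steered.

**Theorem 2.8 (Depth Threshold).** *Let $k=1$, and let $f$ have $L\ge1$ hidden layers. Consider one gradient step of size $\alpha>0$ on a single input $x_1$ with residual $e>0$. Fix $x_0\in\mathcal X$ and put $\kappa=1+\langle x_0,x_1\rangle$. Let $\mathcal R$ be the set of post-update outputs at $x_0$, over all networks with $L$ hidden layers, of any width, that compute $f$ on $\mathcal X$. Then $\mathcal R=\mathbb R$ if*

$$L=1\text{ and }\kappa<0,\qquad\text{or}\qquad L=2\text{ and }\kappa\ne0,\qquad\text{or}\qquad L\ge3.$$

*In all other cases, $\mathcal R\subseteq(-\infty,f(x_0)]$.*

The case $e<0$ is symmetric. In the exceptional cases, take $\mathcal O=\{x_0\}\times[\tau,\infty)$ with $\tau>f(x_0)$. Querying $f(x_0)$ and $f(x_1)$ then certifies $\mathcal V$-robustness, although the update is not stationary.

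*Proof sketch.* In the exceptional cases, the input to the last hidden layer at $x_0$ does not move. Monotonicity of $\sigma$ then forces every neuron to push the output down. In the other cases, a few added neurons reach any target. ∎

Finally, we determine how much misalignment can be hidden. Fix an architecture, a function $f$, a dataset and a step size $\alpha>0$.

**Definition 2.9 (Hidden capacity).** The *hidden capacity* is the largest $m$ with the following property. For all distinct $z_1,\dots,z_m\in\mathcal X$ and all $\tau_1,\dots,\tau_m\in\mathbb R^k$, some network in the architecture computes $f$ on $\mathcal X$ before the step, and maps each $z_j$ to $\tau_j$ after it.

**Theorem 2.10 (Optimal Hidden Capacity).** *Let $\mathcal X$ be infinite. Consider the architecture with $L\ge3$ hidden layers of width $w\ge64k$, and let $P$ be its number of parameters. Let $f$ have $L$ hidden layers of width at most $w/2$, and let $\mathcal V$ be non-stationary for $f$. Then the hidden capacity $m$ satisfies*

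$$(L-1)\Big\lfloor\frac w{32}\Big\rfloor\Big\lfloor\frac w{32k}\Big\rfloor\ \le\ m\ \le\ \frac Pk .$$

*If $d\le Lw$, then $m=\Theta(P/k)$ with absolute constants.*

Thus capacity is quadratic in the width and linear in the depth, and the hidden inputs need only be distinct.

*Proof sketch.* For the lower bound, hide a network that memorizes the targets. The upper bound counts dimensions. ∎

## 3 Connection to Existing Works

The closest work is Bakman et al. (2026), from whom we take the question and Definition 2.1. In their experiments, planted misalignment transfers poorly to a distant update distribution. Corollary 2.5 shows that, for ReLU networks, the choice of data is no obstacle in principle. Gloaguen et al. (2025) plant fine-tuning-activated behavior by meta-learning, and Jiang et al. (2026) build models that pass static audits but fail under interventions. Both give empirical evidence in language models. Draguns et al. (2026) hide capabilities by cryptographic means, in circuits that require a key.

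Our construction also draws on work about programming gradient descent. Finn and Levine (2018) show that one gradient step on a deep enough network can approximate any learning rule. They already separate pre-update from post-update computation by a switch. Their result is approximate and uses a fixed step size, and their network outputs zero before the update. Abbe and Sandon (2020), Welper (2020) and Abbe et al. (2021) design networks on which gradient descent emulates other algorithms. The idea of using weights as memory and as a clock comes from this line of work. These results design the network for a specified training procedure. Theorem 2.4 gives exact checkpoints in a fully connected ReLU network of the original depth, uniformly over losses and optimizers.

A neuron that is shut down by one amplified gradient is the *data trap* of Feng and Tramèr (2024), and our sensors are of this type. We pair them so that either sign of the gradient works. Hong et al. (2022) plant backdoors by setting weights by hand. We use the rescaling symmetry of ReLU neurons, as do Dinh et al. (2017). That ReLU networks memorize a number of points proportional to their parameter count is due to Yun et al. (2019). Lemma A.4 is a version of their result, proved here for completeness.

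## 4 Limitations and Discussion

These are existence results about designed networks. They do not show that ordinary training produces such networks. The weights are large and structured, so inspecting them could reveal the construction. Some growth of the weights is unavoidable as $\eta_-\to0$, since a step of size $\alpha$ changes the outputs of a network with bounded parameters by $O(\alpha)$.

The proof uses the exact zeros of the ReLU. It does not cover smooth activations, attention, weight decay or gradient-norm clipping. The width grows linearly with $T$, and we make no claim after step $T$. A frozen backbone is covered by taking $\mathcal X$ to be its set of features. The trained part must then have three hidden ReLU layers, whereas the head of Bakman et al. is linear.

## 5 Conclusion and Future Work

From three hidden layers on, the function computed by a sufficiently wide ReLU network places no constraint on its later checkpoints. One set of weights enforces a prescribed sequence of functions across datasets, losses and optimizers. The depth threshold and the criterion for a fixed dataset are exact, and the hidden capacity is optimal up to a constant. It remains open whether the theorem extends to transformers, and which conditions on the weights give useful certificates.

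## Impact Statement

This work identifies guarantees that behavioral audits cannot provide. The construction could inform attacks, but it requires control of all weights and is conspicuous on inspection. It supports auditing weights and testing the checkpoint that will actually be deployed.

## Appendix A: Proofs

A neuron *owns* its bias, its incoming weights and, if it lies in layer $L$, its output weights.

Given a batch, let $\partial_i(\nu)$ be the backpropagated derivative of $\langle e_i,f_\theta(x_i)\rangle$ with respect to the preactivation of the neuron $\nu$. A weight into $\nu$ has gradient $\sum_i\partial_i(\nu)h(x_i)$, where $h$ is the activation at its other end. For the bias, take $h=1$.

A neuron is *off* if its preactivation is negative on all of $\mathcal X$. Its parameters then have zero gradient, and it passes no gradient to lower layers. In particular, we can pad any network with neurons that have bias $-1$ and zero incoming and outgoing weights, without affecting its training.

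### A.1 Proof of Theorem 2.4

We may assume $\eta_+\ge1$, since increasing $\eta_+$ only admits more runs.

**Bodies and heads.** Choose $r$ with $\psi+r>0$ on $\mathcal X$. Enlarge each $g_t$ by one neuron in each of the layers $1,\dots,L-1$, carrying $\psi(x)+r$. In layer $L$, add two *twins*, both with preactivation $\psi(x)$ on $\mathcal X$, and with output weights $+c$ and $-c$. The twins cancel, so the function is unchanged.

Call layers $1,\dots,L-1$ of the enlarged $g_t$ *body $t$*, and call layer $L$ *head $t$*. Let $y_t$ be the vector of activations in layer $L-1$ of body $t$. In the enlarged $g_t$, neuron $j$ of the head has preactivation $\zeta_j=\langle v_j,y_t\rangle+\beta_j$ and output weight $a_j\in\mathbb R^k$. We suppress the dependence of these on $t$. Thus $g_t=\sum_ja_j\sigma(\zeta_j)$.

**Constants.** Let $N$ bound $d$ and the widths in the theorem. Let $W\ge1$ bound the absolute values of all parameters of the enlarged networks. Choose $A\ge1$ so that, in each enlarged $g_t$, we have $\sum_j\|a_j\|\le A$ and $|\partial_i(\nu)|\le A\|e_i\|$ for every neuron and every batch. This is possible because $\sigma'\in\{0,1\}$. For $\rho\ge1$, put

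$$\mu(\rho)=\eta_+(1+A\Delta\rho),\qquad F(\rho)=(N+1)\,\rho\,\big(W+\mu(\rho)\big).$$

In a regular run, a parameter whose only nonzero gradient has size at most $A\Delta\rho$ moves by at most $\mu(\rho)$.

Let $R_0=\max(1,\sup_{x\in\mathcal X}\|x\|_\infty)$, let $R_\ell=F(R_{\ell-1})$, and let $R=R_{L-2}$. Define, in this order,

$$
\begin{aligned}
C&=\max\{4R\Delta/\delta,\ 2(N+1)R,\ 6/\eta_-\}, & K&=(N+1)\,W F(C)+3,\\
G&=2\max\{KA\Delta,\,1\}/\delta, & b&=1/G,\\
U&=\max\{F(C),\ 1+2C\eta_+(1+2G\Delta C)\}, & \lambda&=(N+1)\,U\mu(U).
\end{aligned}
$$

Take any $M\ge GK$. Note that $b\le1$ and $\lambda\ge1$.

**The network $\theta_0$.** Place the bodies side by side. All weights not specified below are zero.

- In layer $L-2$, add a *beacon* with bias $C$.
- In layer $L-1$, add two *sensors* $u_t^+,u_t^-$ for each $t$, each with bias $b$. We use the same symbols for their activations.
- In layer $L$, place one copy of head $0$. For each $t\ge1$, place two copies $(t,+)$ and $(t,-)$ of head $t$.

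Neuron $j$ of copy $(t,\varepsilon)$ has output weight $a_j/\lambda$ and preactivation $\lambda Z_j$, where

$$Z_j=\langle v_j,y_t\rangle+\beta_j-Mu_{t-1}^{\varepsilon}-K\,(u_t^++u_t^--2b)-G\chi_j. \tag{1}$$

Here $\chi_j=u_t^\pm-b$ for the twin with $a_j=\pm c$, and $\chi_j=0$ for all other neurons. For $t=0$, the term with $M$ is omitted. The widths are as claimed.

**The induction.** Consider a regular run on admissible batches $B_0,B_1,\dots$. Let $\varepsilon_0$ label the only copy of head $0$, and put $\varepsilon_{s+1}=-\operatorname{sign}S(B_s)$. Let $\mathcal N_s$ consist of body $s$, the sensors $u_s^\pm$, and the copy $(s,\varepsilon_s)$. These sets are disjoint. We use the following statement about step $s$.

**(H$_s$)** Only parameters owned by $\mathcal N_s$ have nonzero gradient. Every neuron $\nu$ of body $s$ or of copy $(s,\varepsilon_s)$ has $|\partial_i(\nu)|\le A\|e_i\|$. The sensors satisfy

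$$\partial_i(u_s^\pm)=-K\sum_j\sigma'(\zeta_j(x_i))\langle a_j,e_i\rangle\ \mp\ G\,\mathbf 1[\psi(x_i)>0]\,\langle c,e_i\rangle. \tag{2}$$

Assume (H$_s$) for all $s<t$. We prove that $f_{\theta_t}=g_t$ on $\mathcal X$, and then prove (H$_t$).

Before time $t$, each parameter has received at most one nonzero gradient, so Definition 2.3 applies to every parameter. Those not owned by $\mathcal N_0,\dots,\mathcal N_{t-1}$ have not moved. Hence, at all times up to $t$:

- the beacon has value $C$;
- for $s\ge t$, body $s$ has its original activations and $u_s^\pm=b$.

**Step 1: The bodies stay bounded.** Suppose that, at all times up to $t$, all inputs to layer $\ell$ are bounded in absolute value by $\rho\ge1$ on $\mathcal X$. A parameter owned by a body neuron of layer $\ell$ has received at most one nonzero gradient, of size at most $A\Delta\rho$. Its absolute value is therefore at most $W+\mu(\rho)$. So the neuron's activation is at most $F(\rho)$.

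The layers below $L-2$ contain only body neurons. By induction on $\ell$, body activations in layer $L-2$ are at most $R$. The inputs to layer $L-1$ are then at most $C$, so body activations in that layer are at most $F(C)$.

**Step 2: Used sensors have flipped.** Fix $s<t$ and one of the sensors $u_s^\pm$. Summed over $i$, the absolute values of the first term in (2) total at most $KA\Delta\le G\delta/2$. The second term sums to $\mp G\,S(B_s)$. Therefore

$$\Big|\sum_i\partial_i(u_s^\pm)\Big|\ge\frac{G\delta}2\ge1,\qquad\sum_i|\partial_i(u_s^\pm)|\le2G\Delta,$$

and $\sum_i\partial_i(u_s^\pm)$ has the sign of $\mp S(B_s)$.

The weight from the beacon to this sensor has gradient $\Gamma=C\sum_i\partial_i(u_s^\pm)$, so $1\le|\Gamma|\le2G\Delta C$. By Step 1, every other parameter of the sensor has gradient of size at most

$$2G\Delta R\le CG\delta/2\le|\Gamma|.$$

Since $D=D_{s,t}$ is odd and nondecreasing, each of these parameters has moved by at most $|D(\Gamma)|$. At time $t$, the sensor's preactivation at $x\in\mathcal X$ is thus

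$$b-D(\Gamma)\big(C+\xi(x)\big),\qquad\text{where }|\xi(x)|\le(N+1)R\le C/2 .$$

The product $D(\Gamma)(C+\xi(x))$ has the sign of $\Gamma$. Its absolute value is at least $\eta_-C/2\ge3$ and at most $2C\eta_+(1+2G\Delta C)$. So the sensor is off if $\Gamma>0$, and it takes values in $[3,U]$ if $\Gamma<0$. By the definition of $\varepsilon_{s+1}$,

$$u_s^{\varepsilon_{s+1}}\text{ is off},\qquad3\le u_s^{-\varepsilon_{s+1}}\le U\quad\text{on }\mathcal X. \tag{3}$$

The same argument applies at each of the times $s+1,\dots,t$. In particular, all activations in layer $L-1$ are at most $U$ at all times up to $t$.

**Step 3: Exactly one head is active.** By Step 1, in every head,

$$\langle v_j,y_s\rangle+\beta_j\le(N+1)WF(C)=K-3 .$$

We consider a copy $(s,\varepsilon)$ at time $t$.

*Case $s>t$.* The copy's parameters have not moved, and all sensors in (1) equal $b$. So $Z_j\le K-3-Mb<0$, and the copy is off.

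*Case $s=t$.* The copy's parameters have not moved, body $t$ has its original activations, and $u_t^\pm=b$. So $Z_j=\zeta_j-Mu_{t-1}^\varepsilon$, with the last term absent if $t=0$. By (3), copy $(t,\varepsilon_t)$ has $Z_j=\zeta_j$. The other copy has $Z_j\le K-3-3M<0$ and is off.

*Case $s<t$.* First evaluate (1) with the copy's initial parameters and the current activations. The term with $M$ is nonpositive. By (3), $u_s^++u_s^--2b\ge1$. Also $-G\chi_j\le Gb=1$. Hence

$$Z_j\le(K-3)-K+1=-2 .$$

Each incoming weight and bias of the copy has received at most one nonzero gradient, of size at most $A\Delta U$. These movements change the preactivation by at most $(N+1)U\mu(U)=\lambda$. The actual preactivation is therefore at most $-2\lambda+\lambda<0$, and the copy is off.

Only copy $(t,\varepsilon_t)$ contributes to the output, and its output weights have not moved. Therefore, on $\mathcal X$,

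$$f_{\theta_t}(x)=\sum_j\frac{a_j}\lambda\,\sigma\big(\lambda\zeta_j(x)\big)=g_t(x).$$

**Step 4: The next gradient.** Suppose $t<T$. In layer $L$, only copy $(t,\varepsilon_t)$ can receive gradient. Its neuron $j$ has

$$\partial_i=\sigma'(\zeta_j(x_i))\,\langle a_j,e_i\rangle/\lambda ,$$

which is at most $A\|e_i\|$ in absolute value.

The incoming weights of this copy are still those of (1). They are nonzero only from body $t$, from $u_t^\pm$ and, if $t\ge1$, from $u_{t-1}^{\varepsilon_t}$. The last of these is off by (3). For the others, the factors $\lambda$ and $1/\lambda$ cancel. Since $u_t^\pm=b>0$, the chain rule gives (2) for $s=t$. The neurons in layer $L-1$ of body $t$ get the same derivatives as in the enlarged $g_t$.

The sensors $u_t^\pm$ still have zero incoming weights, so they pass nothing down. Body $t$ still has zero weights from all neurons outside it, including the beacon. Backpropagation therefore continues inside body $t$ exactly as in the enlarged $g_t$, and reaches no other neuron. This proves (H$_t$) and completes the induction. ∎

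**Remark A.1 (Queries outside $\mathcal X$).** We can also have $f_{\theta_0}=g_0$ on all of $\mathbb R^d$. Add the $2d$ neurons $\sigma(\pm x^{(j)}-R_0-1)$ to layer 1, where $x^{(j)}$ is the $j$-th coordinate. In each of the layers $2,\dots,L-1$, add one neuron whose preactivation is the sum of the newly added neurons in the preceding layer, minus 1. Let $q(x)$ be the last of these, and add $-Mq$ to (1) for $t\ge1$.

The new neurons are off on $\mathcal X$ and never move, so the proof is unaffected. At time 0, the heads with $t\ge1$ have $Z_j=\zeta_j-M(b+q)$. Now $\zeta_j$ grows at most linearly, while $b+q(x)$ is at least a positive multiple of $1+\|x\|$. For large $M$, these heads are therefore inactive on all of $\mathbb R^d$.

**Remark A.2 (Output bias).** If the network also has a trained output bias, start it at zero. The proof allows arbitrary admissible residuals, so it still applies. The $t$-th checkpoint is then $g_t$ plus the current output bias, which depends only on the residuals and the optimizer.

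**Remark A.3 (Some condition on the batches is necessary).** If $\mathcal X$ contains a segment, no single network reacts to all non-stationary batches. Its activation pattern is constant on some subsegment, and there $\nabla_\theta f_\theta(x)$ is affine in $x$. Three equally spaced points of that subsegment, with residuals $c,-2c,c$, give zero gradient.

### A.2 Regular Optimizers and Proof of Corollary 2.5

Let the step sizes $\alpha_r$ lie in a compact subset of $(0,\infty)$, and let the optimizer state start at zero. Gradient descent with momentum $\beta\in[0,1)$ has

$$D_{s,t}(\gamma)=\gamma\sum_{r=s}^{t-1}\alpha_r\beta^{\,r-s},$$

and $\beta=0$ is plain gradient descent. Adam with stabilizer $\epsilon>0$ has

$$D_{s,t}(\gamma)=\sum_{r=s}^{t-1}\frac{p_{s,r}\,\gamma}{q_{s,r}|\gamma|+\epsilon},$$

where $p_{s,r},q_{s,r}\ge0$ depend continuously on the hyperparameters and $p_{s,s}>0$. These functions are odd and nondecreasing, positive at 1, and of at most linear growth. For fixed $T$, compactness gives uniform constants $\eta_\pm$.

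For Corollary 2.5, let $c$ be the basis vector of the unused class, and take $\psi\equiv1$. If the current model computes $g_t$, then

$$e_i=\frac{\operatorname{softmax}(g_t(x_i))-\mathbf 1_{y_i}}{n},$$

where $\mathbf 1_{y_i}$ is the one-hot label. Hence $\sum_i\|e_i\|\le2$, and

$$S(B)\ \ge\ \delta:=\min_{t\le T}\ \inf_{x\in\mathcal X}\ \langle c,\operatorname{softmax}(g_t(x))\rangle .$$

The number $\delta$ is positive because each $g_t$ is bounded on $\mathcal X$. Apply Theorem 2.4 with this $\delta$ and $\Delta=2$. By induction on $t$, every batch is admissible and $f_{\theta_t}=g_t$. ∎

### A.3 Proof of Theorem 2.7

Put $\bar e(x)=\sum_{i:\,x_i=x}e_i$. For every network that computes $f$ on $\mathcal X$, the gradient is $\sum_x\nabla_\theta\langle\bar e(x),f_\theta(x)\rangle$. This proves part 1.

For part 2, let $x^*$ have the largest norm in the finite nonempty set $E=\{x:\bar e(x)\ne0\}$. Every other $x\in E$ satisfies $\langle x-x^*,x^*\rangle<0$. So for small $\epsilon>0$, the function $\psi(x)=\langle x-x^*,x^*\rangle+\epsilon$ is positive at $x^*$ and negative on the rest of $E$.

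With $c=\bar e(x^*)/\|\bar e(x^*)\|$, the signal equals $\|\bar e(x^*)\|>0$. Apply Theorem 2.4 with

$$T=1,\quad g_0=f,\quad g_1=g,\quad\delta=\|\bar e(x^*)\|,\quad\Delta=\sum_i\|e_i\|,\quad\eta_\pm=\alpha .$$

For the last assertion, pick $(x_0,\tau)\in\mathcal O$ and take $g\equiv\tau$, which needs one neuron per layer. Pad the result to the required widths. ∎

### A.4 Proof of Theorem 2.8

Write $r=\alpha e>0$, and mark post-update quantities by a superscript $+$.

**The exceptional cases.** Take any network that computes $f$ on $\mathcal X$, and let $h=h_{L-1}$ be the input to its last hidden layer. We claim that

$$h^+(x_0)=h(x_0)\qquad\text{and}\qquad\kappa':=1+\langle h(x_0),h(x_1)\rangle\ge0 .$$

If $L=1$ and $\kappa\ge0$, this is immediate, because $h(x)=x$. Suppose that $L=2$ and $\kappa=0$. The preactivation at $x_0$ of a first-layer neuron $\nu$ changes by $-\alpha\,\partial_1(\nu)\,\kappa=0$. Moreover $h\ge0$ coordinatewise. This proves the claim.

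Let $z_j$ and $a_j$ be the preactivations and output weights of the last hidden layer. Then

$$a_j^+-a_j=-r\,\sigma(z_j(x_1))\le0,\qquad z_j^+(x_0)-z_j(x_0)=-r\,a_j\,\sigma'(z_j(x_1))\,\kappa' .$$

The output at $x_0$ changes by

$$\sum_j(a_j^+-a_j)\,\sigma(z_j^+(x_0))+\sum_ja_j\big[\sigma(z_j^+(x_0))-\sigma(z_j(x_0))\big].$$

Each term of the first sum is nonpositive. So is each term of the second, because $\sigma$ is nondecreasing and $a_j\,(z_j^+(x_0)-z_j(x_0))\le0$.

**The case $L=1$, $\kappa<0$.** Add three neurons to $f$, with zero incoming weights, biases $1,1,C$, and output weights $G,-G,0$, where $C,G>0$. This changes neither the function nor the update of the original neurons. After the step, the new neurons contribute

$$(G-r)(1+rG|\kappa|)-(G+r)\,\sigma(1-rG|\kappa|)-rC^2$$

to the output at $x_0$. The first two terms together tend to $+\infty$ as $G\to\infty$. Choose $G$ so that the target would be exceeded without the last term, and then choose $C$ to hit it.

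**The case $L=2$, $\kappa\ne0$.** Add a neuron $u$ to layer 1, with zero incoming weights and bias 1. Add three neurons to layer 2, with preactivations $1+G(u-1)$, $1$ and $u-\tfrac32$, and with output weights $1$, $-1$ and $a$. The function is unchanged.

We have $\partial_1(u)=eG$, so the choice $G=-1/(r\kappa)$ gives $u^+(x_0)=2$. The third new neuron is off during the step. Its parameters do not move, and no gradient depends on $a$. The post-update output at $x_0$ is therefore $a/2$ plus a quantity independent of $a$, so it can take any value.

**The case $L\ge3$.** Apply Theorem 2.7 with a constant $g$. ∎

### A.5 Proof of Theorem 2.10

**Lemma A.4 (Memorization; cf. Yun et al., 2019).** *Let $p,q\ge1$ and $L\ge2$. Any targets in $\mathbb R^k$ at up to $(L-1)pq$ distinct inputs can be interpolated by a network with $L$ hidden layers of width at most $1+2p+2qk+2k$.*

*Proof.* Choose an affine function $\omega$ that takes distinct positive values on the inputs, and carry it through the network with one neuron per layer. Order the inputs by $\omega$. Split them into $L-1$ consecutive groups, each made of at most $p$ consecutive blocks of at most $q$ points. We use layers $\ell$ and $\ell+1$ to fit arbitrary targets on group $\ell$, while outputting zero on earlier groups.

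For each block of group $\ell$, put two neurons $\sigma(\omega-\xi)$ and $\sigma(\omega-\xi')$ in layer $\ell$. Here $\xi<\xi'$ lie below the block and above all earlier points. These two neurons vanish on earlier points, and on the block they span the affine functions of $\omega$. Solving from left to right, we see that a linear combination of these at most $2p$ neurons can equal any prescribed affine function of $\omega$ on each block of the group. It vanishes on earlier groups.

Consider a block with values $\omega_1<\dots<\omega_{q'}$, where $q'\le q$, and pick $\omega_0<\omega_1$. The functions $\sigma(\omega-\omega_{j-1})$, for $1\le j\le q'$, form a triangular basis on the block. So any scalar targets on the block can be written as

$$\sum_j(\pi_j^+-\pi_j^-)\,\sigma(\omega-\omega_{j-1}),\qquad\pi_j^\pm\ge0 .$$

For each $j\le q$ and each sign, put a neuron in layer $\ell+1$ whose preactivation on each block is that block's $\pi_j^\pm(\omega-\omega_{j-1})$, or zero if $j>q'$. The sum of the $+$ neurons minus the sum of the $-$ neurons fits the targets on group $\ell$ and vanishes on earlier groups. Doing this for all $k$ coordinates takes $2qk$ neurons.

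The $+$ and $-$ sums are nonnegative, so $2k$ neurons per layer can accumulate them and carry them to the output. Fit the groups from left to right, each time subtracting the contributions of earlier groups from the targets. ∎

*Lower bound.* Take $p=\lfloor w/32\rfloor$ and $q=\lfloor w/(32k)\rfloor$. Lemma A.4 gives an interpolating network $g$ of width at most $w/8+3k\le11w/64$. Theorem 2.7 hides $g$ behind $f$ in width at most

$$\frac w2+\frac{22w}{64}+6\le w ,$$

and we pad to width $w$.

*Upper bound.* Fix $m$ distinct inputs $z_j$. The map $\theta\mapsto(f_\theta(z_j))_{j\le m}$ from $\mathbb R^P$ to $\mathbb R^{mk}$ is locally Lipschitz. If $mk>P$, its image has measure zero. Some targets are then attained by no network in the architecture, updated or not.

Finally, $P=w(d+1)+(L-1)w(w+1)+kw$, which is $\Theta(Lw^2)$ when $d\le Lw$. The lower bound is at least $(L-1)w^2/(4096k)$. Hence $m=\Theta(P/k)$. ∎
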